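# Optimal Response Transformations for Closed-form Estimation of High-dimensional GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which generalized linear models (GLMs) can be estimated by transforming the response and running a single thresholded least-squares fit. This is the form of the estimator of Yang, Lozano and Ravikumar, whose particular transformation turns out to be inconsistent. We show that a consistent transformation exists exactly when the response support satisfies the Müntz condition $\sum_y 1/(1+|y|)=\infty$. Logistic regression therefore has none, while Poisson regression does. For Poisson means bounded below by $\mu_0$ we construct the optimal replacement for $\log(y+c)$. Its error has order $e^{-2\sqrt{\mu_0\log N}}/\sqrt{\mu_0\log N}$, where $N=n/(k\log p)$, and we identify the leading constant. When the log-intensity contains unobserved noise, so that the MLE can be inconsistent, this closed-form estimator is asymptotically minimax among all estimators. When there is no such noise, two further fits with the same matrix attain the rate $\sqrt{k\log p/n}$ and recover the support.

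## 1 Introduction

We study sparse GLMs with $n$ observations, $p$ covariates and $k$ non-zero coefficients. The standard estimator is the $\ell_1$-regularized MLE, which has error of order $\sqrt{k\log p/n}$ [1] but must be computed iteratively. Yang, Lozano and Ravikumar [2] proposed a closed-form alternative. They move each response into the interior of the mean space, apply the link function, regress the result on the covariates using a thresholded covariance matrix, and soft-threshold. For counts, this amounts to least squares on $\log\max(y,\epsilon)$.

Regression on a transformed response has a long history. Under Gaussian and related designs it recovers the coefficients up to a scale factor [3, 4, 5], and hence their support [6]. Classical transformations have small bias when counts are large [7, 8]. For small counts and general designs, the failure of $\log(y+c)$ is well documented [9, 10], and the usual remedies are iterative [9, 11]. These results leave open whether the fault lies with the method or only with the transformations that have been tried.

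We therefore ask: "For which GLMs does *some* transformation of the response make the closed-form estimator consistent, and how accurate is the best one?"

The first part depends only on the set of values the response can take (Theorem 1). The three non-Gaussian examples of [2] then behave in three different ways. Logistic regression admits no consistent transformation. Exponential regression admits one within a logarithm of the parametric rate. Poisson regression lies in between, and we determine its rate and constant (Theorem 2). We also show that three fits give Poisson regression the rates that [2] claimed for one (Theorem 3).

Our tools come from the study of mixtures. The Müntz condition is known to make power-series mixtures identifiable [12], and Fourier kernels for such mixtures appear in [13]. Estimating an approximation of the target without bias is the idea behind [14, 15]. The closest general result is that of Polyanskiy and Wu [16], who show that sample averages estimate a scalar linear functional of a mixing law optimally up to constant factors. Sharp constants under dominating bias were obtained for density deconvolution in [17]. To our knowledge, the criterion for regression, the sharp Poisson risk and the three-fit estimator are new. The paper is theoretical, and proofs are in the appendix.

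## 2 Setup

Let $P_\eta(dy)=e^{\eta y-A(\eta)}H(dy)$ be a non-degenerate exponential family, and let $\mathcal Y$ be the support of $H$. We observe $n$ i.i.d. copies of $(x,y)$, where $x\in\mathbb R^p$ and

$$y\mid(x,\eta)\sim P_\eta,\qquad \eta=\langle\theta^*,x\rangle+u,\qquad \mathbb E[xu]=0. \tag{1}$$

**Exact and heterogeneous GLMs.** We call (1) an *exact* GLM when $u=0$, which is the model of [2]. In general we call it *heterogeneous*. Then $\theta^*$ is what least squares would estimate if $\eta$ were observed. The Poisson MLE fits $\mathbb E[e^\eta\mid x]$ instead, and is generally inconsistent for $\theta^*$ when $u$ is heteroskedastic [9, 10].

**Conditions.** We follow [2], except that $x$ may contain an intercept. Write $\Sigma=\mathbb E[xx^\top]$, let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm, and let $\|M\|_\infty$ be the maximum absolute row sum. Fix $K$ and $q\in[0,1)$, with the convention $0^0=0$.

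**(C1)** The support $S$ of $\theta^*$ has at most $k$ elements.

**(C2)** $\|\eta\|_{\psi_2}\le K$, and $\|\langle v,x\rangle\|_{\psi_2}\le K$ for all unit vectors $v$.

**(C3)** $\|\Sigma^{-1}\|_\infty\le K$ and $\max_i\sum_j|\Sigma_{ij}|^q\le K$.

All models below satisfy (C1)–(C3). We take limits with $p\to\infty$, with $3\le k\le p^\gamma$ for a fixed $\gamma<1$, and with

$$N:=\frac{n}{k\log p}\to\infty .$$

"With high probability" means with probability tending to one uniformly over the models considered. Constants $c,C$ depend only on quantities held fixed.

We call a design *standard* if $\Sigma=I$, $x_1=1$, and the coordinates in $J_0=\{3,\dots,p\}$ are independent standard Gaussians. Our lower bounds use only such designs.

## 3 Closed-form Estimators with a General Transformation

Let $S_\lambda$ be coordinatewise soft-thresholding, and let $T_\nu$ be entrywise hard- or soft-thresholding of a matrix. Set $\nu=C_1\sqrt{\log p/n}$ for a sufficiently large constant $C_1=C_1(K)\ge1$. For $g:\mathcal Y\to\mathbb R$, applied entrywise to the response vector, define

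$$\widehat\theta_g=S_\lambda\Big(\widehat\Omega\,\frac{X^\top g(y)}{n}\Big),\qquad \widehat\Omega=\Big[T_\nu\Big(\frac{X^\top X}{n}\Big)\Big]^{-1}. \tag{2}$$

In upper bounds we take $\lambda=C_2\|g\|_\infty\nu$, with $C_2$ from Lemma 1. Lower bounds hold for every $g$ and $\lambda$, both of which may depend on $(n,p,k)$.

### 3.1 Why Projecting the Response Is Not Enough

The estimator of [2] is (2) with $g=(A')^{-1}\circ\Pi$, where $\Pi$ keeps $y$ at distance $\epsilon$ from the boundary of the mean space. Consider a single covariate that is a fair sign. The estimator then converges to $\mathbb E[xg(y)]$.

For logistic regression with $y=\pm1$, this limit is $\operatorname{artanh}(1-\epsilon)\tanh\theta^*$. For Poisson regression it is $\frac12(\theta^*+\log\frac1\epsilon)+o(1)$ as $\theta^*\to\infty$. Neither equals $\theta^*$ in general, so Corollaries 1 and 2 of [2] do not hold as stated. The gap is in display (14) of that paper: the mean-value factors $L_i$ depend on the responses, so the summands are not centered.

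What (2) needs is $\mathbb E_\eta g(y)\approx\eta$ over the whole range of $\eta$, with $g$ not too large. The transformation must invert the averaging over $y$, which the link function does not do.

### 3.2 Statistical Guarantees

Fix a compact interval $\mathcal I$ of positive length in the interior of the natural parameter space. Consider the condition

$$\sum_{y\in\mathcal Y}\frac1{1+|y|}=\infty, \tag{3}$$

which holds automatically if $\mathcal Y$ has a finite accumulation point.

**Theorem 1.** *Consider models with $\eta\in\mathcal I$ almost surely.*

*(A) If (3) holds, there are transformations $g_N$, depending only on $H$, $\mathcal I$ and $N$, such that $\|\widehat\theta_{g_N}-\theta^*\|_2\to0$ in probability, uniformly over heterogeneous GLMs.*

*(B) If (3) fails and $K$ is large enough, there is $c>0$ such that the following holds for all large $n$. For every $g$ and $\lambda$, some exact GLM with standard design has $\mathbb P(\|\widehat\theta_g-\theta^*\|_2\ge c)\ge c$. Over heterogeneous GLMs, the same bound holds for every estimator.*

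**Remark 1.** The criterion involves neither $\mathcal I$ nor the weights of $H$. Infinite support is not sufficient: a response supported on the primes admits a consistent transformation, and one supported on the squares does not.

## 4 Key Instances

**Logistic regression models.** Here $\mathcal Y$ is finite, so (3) fails. The failure goes beyond a wrong scale factor.

**Corollary 1.** *For large enough $K$, there are exact logistic models with standard design and three non-zero coefficients, whose values do not depend on $n$ or $p$, in which every $\widehat\theta_g$ recovers the support with probability tending to zero.*

**Exponential regression models.** Here $y$ is exponential with rate $-\eta$. Let $L_j$ denote the Laguerre polynomials.

**Corollary 2.** *Suppose $\eta\in\mathcal I$ and $q=0$. Take $g(y)=-2e^{-y}\sum_{j<d}L_j(2y)$ with $d=\lceil C\log N\rceil$ and $C$ large. Then $\|\widehat\theta_g-\theta^*\|_2=O(N^{-1/2}\log N)$ with high probability.*

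**Poisson regression models.** Write $\mu=e^\eta$, and assume $\mu\ge\mu_0$ for a known constant $\mu_0>0$. No upper bound on $\mu$ is imposed. Put $a=\sqrt{\mu_0}$ and $r=\sqrt{\mu-\mu_0}$. Our starting point is the identity

$$\log\mu=\log\mu_0+2\int_0^\infty e^{-as}\,(1-\cos sr)\,\frac{ds}{s}. \tag{4}$$

Each $\cos sr$ is an entire function of $\mu$, so it has the unbiased estimator

$$c_s(y)=\frac{d^y}{d\mu^y}\Big[e^\mu\cos\big(s\sqrt{\mu-\mu_0}\big)\Big]_{\mu=0}.$$

We will show that $c_s$ is bounded by roughly $e^{s^2/8}$, so frequencies up to about $2\sqrt{\log N}$ are affordable. With $\tau=2\sqrt{\log N-4\log\log N}$, define

$$g_N(y)=\log\mu_0+2\int_{1/N}^\infty\frac{e^{-as}}{s}\,ds-2\int_{1/N}^{\tau}\frac{e^{-as}}{s}\,c_s(y)\,ds-\frac{e^{-a\tau}}{a\tau}\,c_\tau(y). \tag{5}$$

The last term halves the worst-case bias of plain truncation. The values $g_N(0),g_N(1),\dots$ do not depend on the data and can be tabulated in advance. Finally, for a set of coordinates $J$, let

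$$\delta_N=\frac{e^{-2\sqrt{\mu_0\log N}}}{2\sqrt{\mu_0\log N}},\qquad \Gamma_J=\sup\big\{\mathbb E|\langle v,\Sigma^{-1}x\rangle|:\ \|v\|_2=1,\ \operatorname{supp}v\subseteq J\big\}.$$

We always have $\Gamma_J\le C$, and a standard design has $\Gamma_{J_0}=\sqrt{2/\pi}$.

**Theorem 2.** *Consider Poisson models with $\mu\ge\mu_0$ almost surely.*

*(A) In every heterogeneous GLM, with high probability, the transformation (5) gives*
$$\|(\widehat\theta_{g_N}-\theta^*)_J\|_2\le(\Gamma_J+o(1))\,\delta_N\quad\text{for all }J.$$

*(B) Let $\epsilon\in(0,1)$, and let $K$ be large enough in terms of $\epsilon$ and $\mu_0$. There is $c>0$ such that, for all large $n$ and every estimator $\widehat\theta$, some heterogeneous GLM with standard design has*
$$\mathbb P\Big(\|(\widehat\theta-\theta^*)_{J_0}\|_2\ge(1-\epsilon)\sqrt{2/\pi}\;\delta_N\Big)\ge c .$$
*If $\widehat\theta$ has the form (2), the GLM can be taken to be exact.*

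**Remark 2.** For standard designs the constants in (A) and (B) agree, up to a factor that tends to one as $K$ grows. In this sense (5) is the best transformation for exact Poisson regression, and (2) is the best estimator of any kind for heterogeneous Poisson regression. The error is smaller than every power of $1/\log N$ and larger than every power of $1/N$.

**Remark 3.** The proof also covers a two-arm experiment, in which $x=(1,\xi)$ with $\xi$ a fair sign. Here $\mathbb E[u\mid x]=0$, and $2\theta_2^*$ is the treatment effect on the mean log-intensity. By (9) and (10) with $N=n$, the average of $\xi g_n(y)$ has error at most $(1+o(1))\delta_n$ with high probability. Conversely, the two ways of assigning the laws $G_\pm$ of Appendix C.2 to the arms are at squared Hellinger distance $o(1/n)$. Thus $\delta_n$ is the asymptotic minimax error for $\theta^*_2$, in the sense of Remark 2.

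## 5 The Parametric Rate in Three Fits

In an exact GLM, a first fit tells us approximately where each mean lies. We can then use a transformation that only needs to be accurate nearby.

Assume $|\langle\theta^*,x\rangle|\le\eta_{\max}$, as in Corollary 2 of [2]. For simplicity suppose we have three independent samples of size $n$. Compute $\widehat\Omega$ and $\theta^{(1)}=\widehat\theta_{g_N}$ from the first, with $\mu_0=e^{-\eta_{\max}}$.

Let $Q_{d,m}$ be the degree-$d$ Taylor polynomial of $\mu\mapsto e^\mu\log(\mu/m)$ at $\mu=m$. For $t=2,3$, use sample $t$, and let $\log m_i$ be $\langle\theta^{(t-1)},x^{(i)}\rangle$ clipped to $[-\eta_{\max}-1,\eta_{\max}+1]$. Set

$$z_i=\frac{d^{y_i}}{d\mu^{y_i}}Q_{d_t,m_i}(\mu)\Big|_{\mu=0},\qquad \theta^{(t)}=S_{\lambda_t}\Big(\theta^{(t-1)}+\widehat\Omega\,\frac{X^\top z}{n}\Big).$$

**Theorem 3.** *Consider exact Poisson GLMs with $|\langle\theta^*,x\rangle|\le\eta_{\max}$ and $q\le1/2$. Suppose $k\le(n/\log p)^{1-\alpha}$ for a fixed $\alpha\in(0,1)$. Take*
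$$d_2=\lceil(\log N)^{2/3}\rceil,\quad d_3=\lceil2/\alpha\rceil,\quad\lambda_2=C_3^{d_2}\,d_2!\,\nu,\quad\lambda_3=C_4\nu,$$
*with $C_3,C_4$ large constants. Then, with high probability, $\theta^{(3)}$ vanishes outside $S$ and*
$$\|\theta^{(3)}-\theta^*\|_\infty\le C\sqrt{\tfrac{\log p}{n}},\quad\|\theta^{(3)}-\theta^*\|_2\le C\sqrt{\tfrac{k\log p}{n}},\quad\|\theta^{(3)}-\theta^*\|_1\le Ck\sqrt{\tfrac{\log p}{n}}.$$
*Every coefficient with $|\theta_j^*|>2\lambda_3$ is selected with the correct sign.*

**Remark 4.** The usual analysis of a one-step correction leaves a remainder of order $k\log p/n$ [18], which is below $\sqrt{\log p/n}$ only for $k\lesssim\sqrt{n/\log p}$. Theorem 3 allows nearly linear sparsity because its bias vanishes to high order, in the spirit of higher-order orthogonality [19]. It needs no incoherence condition. We do not know whether two fits suffice.

# Appendix

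## A Useful Lemmas

The first lemma bounds the error of one fit. Its treatment of $\widehat\Omega$ follows [2, 20].

**Lemma 1.** *Fix $\bar\theta\in\mathbb R^p$ and a function $z(x,y)$ with $|z|\le B$. Put*
$$b=\mathbb E[z\mid x,\eta]-\eta+\langle\bar\theta,x\rangle,\qquad w=\widehat\Omega\,\mathbb E[xb]+(\widehat\Omega\Sigma-I)(\theta^*-\bar\theta).$$
*There is a constant $C_2$ such that the following hold with high probability. The matrices $\widehat\Omega-\Sigma^{-1}$ and $\widehat\Omega\Sigma-I$ have $\ell_2$ and $\ell_\infty$ operator norms at most $C\nu^{1-q}$. For $\lambda\ge C_2B\nu$, the vector $\widehat\theta=S_\lambda(\bar\theta+\widehat\Omega X^\top z/n)$ satisfies*
$$|\widehat\theta_j-\theta_j^*|\le2\lambda\,\mathbf 1\{j\in S\}+(|w_j|-\lambda/2)_+\quad\text{for all }j. \tag{6}$$
*The matrix $\widehat\Omega$ may come from the same sample or from another one of size $n$.*

*Proof.* By Bernstein's inequality, with high probability every entry of $X^\top X/n-\Sigma$ is at most $\nu/2$ in absolute value. Entries with $|\Sigma_{ij}|\le\nu/2$ are then thresholded to zero, and all others have error at most $3\nu/2$. Each error is thus at most $3\min(|\Sigma_{ij}|,\nu)\le3|\Sigma_{ij}|^q\nu^{1-q}$. Summing over a row gives $\|T_\nu(X^\top X/n)-\Sigma\|_\infty\le3K\nu^{1-q}$. For symmetric matrices, $\|\cdot\|_\infty$ dominates the spectral norm. A Neumann series now gives the matrix bounds.

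Since $\mathbb E[xz]=\Sigma(\theta^*-\bar\theta)+\mathbb E[xb]$, the argument of $S_\lambda$ equals $\theta^*+w+\zeta$, where $\zeta=\widehat\Omega(X^\top z/n-\mathbb E[xz])$. Each $x_jz$ has sub-Gaussian norm at most $KB$. A union bound gives $\|\zeta\|_\infty\le\lambda/2$ with high probability, and (6) follows from the definition of $S_\lambda$. ∎

By (C2), $\|\mathbb E[xb]\|_2\le C\|b\|_{L^2}$, and likewise $\|\theta^*\|_2=\|\Sigma^{-1}\mathbb E[x\eta]\|_2\le C$. Also $\sqrt k\,\nu=C_1N^{-1/2}$. Taking $\bar\theta=0$, so that $b=\mathbb E_\eta g-\eta$, we obtain

$$\|(\widehat\theta_g-\theta^*)_J\|_2\le\|(\Sigma^{-1}\mathbb E[xb])_J\|_2+C\nu^{1-q}\big(1+\|b\|_{L^2}\big)+\frac{C\|g\|_\infty}{\sqrt N}. \tag{7}$$

The second lemma turns two nearly indistinguishable laws for $\eta$ into a regression lower bound.

**Lemma 2.** *Let $G_\pm$ be laws for $\eta$, possibly depending on $n$, with means $\bar\eta\pm\ell$ where $\ell>0$. Suppose their sub-Gaussian norms are bounded above, and their variances bounded below, by positive constants. Let $P_\pm=\int P_\eta\,G_\pm(d\eta)$, and suppose*
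$$D:=\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}=o(1/N).$$
*Let $K$ be large enough and fix $\epsilon\in(0,1)$. For large $n$ and every estimator $\widehat\theta$, some heterogeneous GLM with standard design and $\eta\sim\frac12(G_++G_-)$ has*
$$\mathbb P\big(\|(\widehat\theta-\theta^*)_{J_0}\|_2>(1-\epsilon)\sqrt{2/\pi}\,\ell\big)\ge\epsilon/5 .$$
*For estimators of the form (2), the GLM can be taken to be exact.*

*Proof.* **The models.** Choose $k'=k-2$ disjoint blocks of size $\lfloor(p-2)/k'\rfloor$ in $J_0$. Independently in each block, let the unit vector $v$ have one entry $\pm1/\sqrt{k'}$, with uniform position and sign. Each block has $M=2\lfloor(p-2)/k'\rfloor$ possible values, and $\log M\ge c\log p$.

Let $x_1=1$, and let the other covariates be independent standard Gaussians. Given $x$, draw $\eta$ from $G_{\operatorname{sign}\langle v,x_{J_0}\rangle}$. Then (1) holds with
$$\theta^*=\mathbb E[x\eta]=\big(\bar\eta,\ 0,\ \sqrt{2/\pi}\,\ell\,v\big).$$

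**The information bound.** Compare one observation with the law under which $y\sim\frac12(P_++P_-)$ is independent of $x$. The $\chi^2$-divergence is $D/2$. Hence the mutual information between $v$ and the data is at most $nD/2$.

Let $U$ be the uniform law on $M$ points, and let $\mathsf q$ be any other law on them. The function $\varphi(t)=(t\log t-t+1)/(t-1)^2$ is decreasing, so for large $M$,
$$\mathrm{KL}(\mathsf q\|U)=\frac1M\sum_i(M\mathsf q_i-1)^2\varphi(M\mathsf q_i)\ge M\varphi(M)\|\mathsf q-U\|_2^2\ge\frac{\log M}{2}\|\mathsf q-U\|_2^2 .$$
A block with posterior $\mathsf q$ contributes at most $2\|\mathsf q-U\|_2^2/k'$ to $\|\mathbb E[v\mid\text{data}]\|_2^2$. The blocks are independent, so their mutual informations with the data sum to at most that of $v$. Therefore
$$\mathbb E\big\|\mathbb E[v\mid\text{data}]\big\|_2^2\le\frac{2nD}{k'\log M}\le CND\to0 .$$
It follows that every estimator $\widehat v$ has $\mathbb E\|\widehat v-v\|_2^2\ge1-o(1)$.

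Suppose $\|\widehat v-v\|_2>1-\epsilon$ has probability $\beta$. The projection of $\widehat v$ onto the unit ball then has risk at most $(1-\epsilon)^2+4\beta$. Thus $\beta\ge\epsilon/4-o(1)$, which proves the first claim.

**Exact GLMs.** Replace $x_2$ by $u/\|u\|_{L^2}$. The variable $u$ is sub-Gaussian and orthogonal to $1$ and $x_{J_0}$. Also $\mathbb Eu^2\ge\mathbb E\operatorname{Var}(\eta\mid x_{J_0})\ge c$. The new design is therefore standard and satisfies (C2). The model is now an exact $k$-sparse GLM, and neither $\theta^*_{J_0}$ nor the law of $(x_{J_0},y)$ has changed.

Because $\Sigma=I$, the matrix $\widehat\Omega$ is diagonal with high probability. On that event $(\widehat\theta_g)_{J_0}$ equals a function of the observations of $(x_{J_0},y)$ alone. The preceding bound applies to this function. ∎

## B Proof of Theorem 1 and Its Corollaries

**Part (A).** We claim that the functions $\eta\mapsto\mathbb E_\eta g$, with $g$ bounded, are dense in $C(\mathcal I)$. The argument is the classical one for Müntz's theorem.

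Let a finite signed measure $m$ on $\mathcal I$ annihilate them all. The entire function $F(z)=\int e^{\eta z-A(\eta)}m(d\eta)$ then vanishes $H$-almost everywhere, and by continuity on all of $\mathcal Y$. After multiplication by a suitable exponential, $F$ is bounded on the right half-plane, and the same is true on the left half-plane.

If $F\not\equiv0$, its real zeros are locally finite and satisfy the Blaschke condition $\sum|y|/(1+y^2)<\infty$. This contradicts (3). So $F\equiv0$ and $m=0$, and the claim follows from the Hahn–Banach theorem.

By passing slowly enough through a sequence of approximants, we can choose $g_N$ with $\|g_N\|_\infty\le N^{1/4}$ and $\sup_{\mathcal I}|\mathbb E_\eta g_N-\eta|\to0$. Now apply (7).

**Part (B).** Since (3) fails, $\mathcal Y$ is locally finite and each of its points is an atom of $H$. Fix $y_0\in\mathcal Y$ and let $\Lambda=\{y-y_0:y\in\mathcal Y,\ y\ne y_0\}$, so that $\sum_{t\in\Lambda}1/|t|<\infty$.

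We use a product of the kind studied in [21]. Let $\chi$ be a smooth probability density supported in $[-\kappa,\kappa]$, and put
$$F(z)=z\int e^{z\eta}\chi(\eta)\,d\eta\ \prod_{t\in\Lambda}\Big(1-\frac{z^2}{t^2}\Big)^2\prod_{t\in\Lambda,\,|t|>R}\Big(\frac{\sinh(2z/t)}{2z/t}\Big)^4 .$$
This function is entire, of exponential type at most $\kappa+12\sum_{|t|>R}1/|t|$. Choose $\kappa$ and $R$ so that this is less than half the length of $\mathcal I$.

The elementary inequality $(1+s^2)\sin^2(2s)\le4s^2$ shows that, on the imaginary axis, the two factors belonging to each $|t|>R$ have product at most one. The factors with $|t|\le R$ form a polynomial. So $F$ decays faster than any power on the imaginary axis. By the Paley–Wiener theorem, $F(z)=\int e^{z\eta}\phi(\eta)\,d\eta$ for a smooth real $\phi$, and $\phi(\cdot-\eta_0)$ is supported in $\mathcal I$, where $\eta_0$ is the midpoint of $\mathcal I$.

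Let $F_1(y)=e^{(y-y_0)\eta_0}F(y-y_0)$. Then $F_1$ vanishes on $\mathcal Y$, its derivative vanishes on $\mathcal Y\setminus\{y_0\}$, and $F_1'(y_0)=1$. For the signed measure $m(d\eta)=e^{A(\eta)-y_0\eta}\phi(\eta-\eta_0)\,d\eta$, the expansion $e^{A(\eta)}=\sum_yH\{y\}e^{\eta y}$ gives
$$\int P_\eta\{y\}\,m(d\eta)=H\{y\}F_1(y)=0,\qquad\int\eta\,m(d\eta)=\sum_yH\{y\}F_1'(y)=H\{y_0\}>0 .$$
Summing the first identity over $y$ shows that $m$ has total mass zero. Its normalized positive and negative parts $G_\pm$ are thus fixed continuous laws on $\mathcal I$, with different means and with $P_+=P_-$. Lemma 2 completes the proof. ∎

**Corollary 1.** Use these $G_\pm$ in the exact model of Lemma 2 with $k=3$. We may assume $\bar\eta\ne0$, after mixing both laws with a common point mass if necessary. Since $P_+=P_-$, the vector $x_{J_0}$ is independent of $y$. With high probability, $(\widehat\theta_g)_{J_0}$ therefore equals an exchangeable random vector. The support of that vector is the correct singleton with probability at most $1/(p-2)$. ∎

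**Corollary 2.** Put $\beta=-\eta$ and $\rho=(\beta-1)/(\beta+1)$. The formula $\int_0^\infty e^{-(\beta+1)y}L_j(2y)\,dy=\rho^j/(\beta+1)$ gives $\mathbb E_\eta g=\eta(1-\rho^d)$. Here $|\rho|$ is bounded away from one on $\mathcal I$. The classical bound $|L_j(2y)|\le e^y$ gives $\|g\|_\infty\le2d$. Now apply (7). ∎

## C Proof of Theorem 2

### C.1 Upper bound

**Unbiased cosines.** Taylor's expansion at $\mu=0$ gives $\mathbb E_\mu c_s(y)=\cos sr$. We claim that

$$\sup_y|c_s(y)|\le C(1+s)\,e^{s^2/8}. \tag{8}$$

For $y=0$ we have $c_s(0)=\cosh(as)\le e^{s^2/8+2\mu_0}$. For $y\ge1$, consider the circle $\mu=ye^{i\phi}$. On it,
$$2(\operatorname{Im}r)^2=|r^2|-\operatorname{Re}r^2\le y(1-\cos\phi)+2\mu_0,\qquad s|\operatorname{Im}r|\le\frac{s^2+1}{8}+\frac{s^2}{s^2+1}\,2(\operatorname{Im}r)^2 .$$
Since $|\cos sr|\le e^{s|\operatorname{Im}r|}$, Cauchy's formula yields
$$|c_s(y)|\le e^{(s^2+1)/8+2\mu_0}\,\frac{y!\,e^y}{y^y}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}e^{-y(1-\cos\phi)/(s^2+1)}\,d\phi .$$
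We have $y!\,e^y/y^y\le e\sqrt y$, and the integral is at most $C\sqrt{(s^2+1)/y}$. This proves (8).

**Size of $g_N$.** Our choice of $\tau$ gives $e^{\tau^2/8}=\sqrt N/\log^2N$ and $e^{-a\tau}/(a\tau)=(1+o(1))\delta_N$. For large $N$, the convex function $s^2/8-as$ attains its maximum over $[1,\tau]$ at $\tau$. Splitting the integrals in (5) at $s=1$ gives

$$\|g_N\|_\infty\le C\log N+C\tau e^{\tau^2/8-a\tau}=o\big(\delta_N\sqrt N\big). \tag{9}$$

**Bias of $g_N$.** By (4) and (5),
$$\mathbb E_\mu g_N-\log\mu=-2\int_0^{1/N}e^{-as}(1-\cos sr)\frac{ds}s+2\int_\tau^\infty e^{-as}\cos(sr)\frac{ds}s-\frac{e^{-a\tau}}{a\tau}\cos\tau r .$$
The first term is at most $\mu/N^2$ in absolute value. Replacing $1/s$ by $1/\tau$ in the second changes it by at most $2e^{-a\tau}/(a\tau)^2$. After this replacement, the last two terms sum to
$$\frac{2e^{-a\tau}}{\tau}\operatorname{Re}\Big[e^{i\tau r}\Big(\frac1{a-ir}-\frac1{2a}\Big)\Big]=\frac{e^{-a\tau}}{a\tau}\operatorname{Re}\Big[e^{i\tau r}\,\frac{a+ir}{a-ir}\Big].$$
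The last bracket has modulus one. This is the equioscillating error familiar from Chebyshev–Bernstein approximation [22]. Hence

$$|\mathbb E_\mu g_N-\log\mu|\le(1+o(1))\,\delta_N+\mu/N^2\qquad\text{uniformly in }\mu\ge\mu_0 . \tag{10}$$

By (C2), $\|\mu\|_{L^2}\le C$. The first term of (7) is the supremum of $\mathbb E[\langle v,\Sigma^{-1}x\rangle b]$ over unit $v$ supported in $J$, so it is at most $(\Gamma_J+o(1))\delta_N$. The other two terms are $o(\delta_N)$, by $\nu\le C_1N^{-1/2}$ and (9). This proves (A). ∎

### C.2 Lower bound

We build $G_\pm$ by concentrating mass near the peaks and troughs of the error curve above. Fix $\epsilon\in(0,1)$, on which constants may now depend. Put $\rho=1-\epsilon$, redefine $\tau=2\sqrt{\log N}+2\epsilon$, and let
$$\omega(r)=\frac{a}{\pi(a^2+r^2)},\qquad\Theta(r)=e^{i\tau r}\,\frac{a+ir}{a-ir},\qquad\psi(r)=\prod_{m\ge2}\Big(\frac{\sin(2^{-m}\epsilon r)}{2^{-m}\epsilon r}\Big)^2 .$$

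**A spectral gap.** The function $\psi$ is the characteristic function of a sum $V$ of independent uniform variables, with $|V|\le\epsilon$. For real $r$ and $h\ge0$ we have $|\psi(r+ih)|\le e^{\epsilon h}\Psi(r)$, where
$$\Psi(r)=\prod_{m\ge2}\min\Big(1,\frac{2^m}{\epsilon|r|}\Big)^2\le Ce^{-c\log^2(1+|r|)}. \tag{11}$$

For $j\ge1$ let $F_j=\psi\,\omega\,\Theta^j$. Since $\omega\Theta=ae^{i\tau r}/(\pi(a-ir)^2)$, each $F_j$ is holomorphic on the closed upper half-plane, and
$$|F_j(r+ih)|\le e^{-(j\tau-\epsilon)h}\,\Psi(r)\,\omega(r). \tag{12}$$
Shifting the contour and letting $h\to\infty$ shows that
$$\int_{\mathbb R}e^{isr}F_j(r)\,dr=0\qquad\text{for }|s|<j\tau-\epsilon . \tag{13}$$

**The two laws.** Let $Z=\int\psi\omega\in(0,1]$, and define on $\mathbb R$
$$f_\pm=Z^{-1}\psi\,\omega\,\Big(1+2\operatorname{Re}\sum_{j\ge1}(\mp\rho\,\Theta)^j\Big).$$
Because $|\Theta|=1$ on $\mathbb R$, the bracket is a Poisson kernel, and lies between $\frac{1-\rho}{1+\rho}$ and $\frac{1+\rho}{1-\rho}$. By (13) with $s=0$, both $f_\pm$ are probability densities. Their difference is
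$$f_+-f_-=-4Z^{-1}\operatorname{Re}\sum_{j\text{ odd}}\rho^jF_j. \tag{14}$$

Let $\widetilde G_\pm$ be the law of $\log(a^2+r^2)$ when $r\sim f_\pm$. Put $h=(\tau-\epsilon)/4$. Let $G_0$ be the law of $\log(a^2+h^2+r^2)$ when $r$ has density proportional to $\Psi\omega$. Finally set
$$G_\pm=(1-\beta)\widetilde G_\pm+\beta G_0,\qquad\beta=e^{-\sqrt\tau}.$$
Both laws are supported on $[\log\mu_0,\infty)$. We now check the hypotheses of Lemma 2.

**Variances and tails.** The densities $f_\pm$ lie between constant multiples of $\psi\omega$, which does not depend on $N$. So the variances are bounded below, and by (11) the $\widetilde G_\pm$ have bounded sub-Gaussian norms. Under $G_0$ we have $|\eta|\le|\log(a^2+r^2)|+C\log\tau$. For a large constant $K_0$, this component contributes at most $C\beta e^{C\log^2\tau}\to0$ to $\mathbb Ee^{\eta^2/K_0^2}$. Thus the $G_\pm$ have bounded sub-Gaussian norms.

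**The gap between the means.** By (4), (13) and Fubini's theorem,
$$I_j:=\int\log(a^2+r^2)F_j(r)\,dr=-2\int_{j\tau-\epsilon}^\infty\frac{e^{-as}}{s}\int\cos(sr)F_j(r)\,dr\,ds .$$
Since $\int|F_j|\le1$, we get $|I_j|\le Ce^{-3a\tau}=o(\delta_N)$ uniformly in $j\ge3$.

For $j=1$, use $\psi(r)=\mathbb Ee^{iVr}$ and $(a-ir)^{-2}=\int_0^\infty te^{-at}e^{itr}dt$. For $s>0$, Fourier inversion gives $\int\cos(sr)F_1(r)\,dr=a\,\mathbb E[Te^{-aT}]$, where $T=(s-\tau-V)_+$. Therefore
$$-I_1=2a\,\mathbb E\int_0^\infty\frac{t\,e^{-a(\tau+V+2t)}}{\tau+V+t}\,dt\ge(1-o(1))\frac{e^{-a(\tau+\epsilon)}}{2a\tau}=(1-o(1))\,e^{-3a\epsilon}\,\frac{\delta_N}2 .$$
By (14), the means of $G_\pm$ differ by $2\ell$ with
$$\ell\ge(1-o(1))(1-\epsilon)e^{-3a\epsilon}\,\delta_N .$$

**The distance between the mixtures.** Write $\mathrm{Poi}(y;\mu)=e^{-\mu}\mu^y/y!$, which is entire in $\mu$. Since $|a^2+(r+ih)^2|\le a^2+h^2+r^2$,
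$$\big|\mathrm{Poi}\big(y;a^2+(r+ih)^2\big)\big|\le e^{2h^2}\,\mathrm{Poi}(y;a^2+h^2+r^2).$$
Shift the contour in $\int\mathrm{Poi}(y;a^2+r^2)F_j(r)\,dr$ to height $h$. Our choice of $h$ gives $2h^2-(\tau-\epsilon)h=-(\tau-\epsilon)^2/8$. So (12) and (14) imply
$$|P_+\{y\}-P_-\{y\}|\le Ce^{-(\tau-\epsilon)^2/8}\,W\{y\},$$
where $W$ is the Poisson mixture over $G_0$. Since $P_\pm\ge\beta W$,
$$D\le C\beta^{-1}e^{-(\tau-\epsilon)^2/4}\le\frac CN\exp\big(\sqrt\tau-\epsilon\sqrt{\log N}\big)=o(1/N).$$

Lemma 2 now applies. Since $\epsilon$ can be taken arbitrarily small, (B) follows. ∎

## D Proof of Theorem 3

**One refit.** Condition on the earlier samples, and write $\bar\theta=\theta^{(t-1)}$, $d=d_t$ and $\Delta=\langle\theta^*-\bar\theta,x\rangle$. Both $\mu$ and $m$ lie in a fixed compact subinterval of $(0,\infty)$. There, Cauchy's estimates bound the $j$-th derivative of $e^\mu\log(\mu/m)$ by $C^{j+1}j!$. It follows that $|z|\le C^dd!$.

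By construction, $\mathbb E[z\mid x]=e^{-\mu}Q_{d,m}(\mu)$. Since $|\mu-m|\le C|\Delta|$, Taylor's theorem gives
$$\big|\mathbb E[z\mid x]-\log(\mu/m)\big|\le(C|\Delta|)^{d+1}.$$
Clipping changes $\langle\bar\theta,x\rangle$ by at most $|\Delta|\mathbf 1\{|\Delta|>1\}\le|\Delta|^{d+1}$. The bias in Lemma 1 therefore satisfies $|b|\le(C|\Delta|)^{d+1}$, and (C2) gives
$$\|b\|_{L^2}\le\big(C\sqrt d\,\|\theta^*-\bar\theta\|_2\big)^{d+1}. \tag{15}$$
The assumptions also give $N^{-1/(2\alpha)}\le\nu\le C_1N^{-1/2}$ and $\nu^{1-q}\le\nu^{1/2}$. All bounds below hold with high probability.

**Second fit.** Theorem 2(A) gives $\|\theta^{(1)}-\theta^*\|_2\le C\delta_N$. By (15), $\|b\|_{L^2}\le e^{-c(\log N)^{7/6}}\le\nu$, so $\|w\|_2\le C\nu^{1/2}$. Also $\lambda_2=\nu N^{o(1)}$. Then (6) yields
$$\|\theta^{(2)}-\theta^*\|_\infty\le C\nu^{1/2},\qquad\|\theta^{(2)}-\theta^*\|_2\le N^{-1/2+o(1)}+C\nu^{1/2}\le CN^{-1/4}.$$

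**Third fit.** Now $|z|\le C$, and (15) gives $\|b\|_{L^2}\le CN^{-1/(2\alpha)}\le C\nu$. Hence
$$\|w\|_\infty\le C\nu+C\nu^{1/2}\|\theta^{(2)}-\theta^*\|_\infty\le C\nu\le\lambda_3/2$$
for large $C_4$. By (6), $|\theta_j^{(3)}-\theta_j^*|\le2\lambda_3\mathbf 1\{j\in S\}$ for every $j$, which implies all the claims. ∎
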